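# Server selection in a single queue with identical MAP servers is EXPTIME-hard to approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a single FCFS queue with Poisson arrivals and $n$ identical servers. Each server is driven by its own copy of an irreducible Markovian arrival process (MAP), whose phase is observed and is frozen while the server is idle. The only decision is which idle server receives an arriving job. Mészáros and Telek showed how to compress this infinite Markov decision process to its finitely many states with decisions. We prove that the remaining problem is intractable when $n$ and the MAP are part of the input and the rates are written in binary.

For $b$ given in unary, it is EXPTIME-hard to tell whether the minimal mean number of waiting jobs is at most $2^{-b}$ or at least $2^b$, even if the load is at most $1/b$. Hence, for some $\gamma>0$, no deterministic algorithm with running time $2^{N^\gamma}$ on inputs of length $N$ approximates the minimal mean waiting or response time within a factor $2^{N^\gamma}$. This needs no complexity assumption. We also give an exponential time algorithm.

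**Keywords:** Markov decision process, multi-server queue, Markovian arrival process, state space explosion, hardness of approximation.

## 1 Introduction

Markov decision processes (MDPs) of queueing systems are large for two reasons: the queue is unbounded, and the joint state of the servers has many components. The first difficulty can often be removed exactly [8, 11]. In particular, Mészáros and Telek [11] compress an MDP with finitely many decision states and an M/G/1-type or G/M/1-type remainder to its decision states alone. Their motivation is the problem of [1, 10], in which a dispatcher chooses among identical idle MAP servers. Its optimal policies can be surprising, since it may pay to choose the slower server [1].

The compressed model is still exponentially large when both the number of servers and the order of the MAP grow. One may hope for a further reduction, or for a simple rule that is nearly optimal. There is one queue and one class of jobs, and the dispatcher cannot change the sequence of service times of any server. Moreover, idle servers are frozen, like the arms of the bandit problem solved by the Gittins index [4].

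In this work, we show that no efficient method exists in general. The minimal mean waiting and response times are EXPTIME-hard to approximate, even within an exponential factor and at arbitrarily low load. Unless PSPACE = EXPTIME, near-optimal stationary policies cannot always be described by circuits of polynomial size. These are worst-case results, for MAPs of growing order with rates of exponentially different magnitudes.

The closest earlier result is that of Papadimitriou and Tsitsiklis [13], who proved that exact optimal control of multiclass queueing networks is EXPTIME-complete. Our result needs neither a network nor classes, and it excludes approximation. Recent lower bounds for other stochastic models include #P-hardness for parallel machine scheduling [12] and NP-hardness for matching queues [15].

The scheduling problem inside our construction resembles pinwheel covering, in which agents must rest after each use. A version with varying rest times is strongly NP-hard [7], and the dual packing problem is PSPACE-complete [3]. Encoding a sequence of truth assignments in the timing of a perpetual schedule was used in [6]. To withstand the noise of a continuous time queue, we use the sum-check protocol [9], applied to space-bounded verifiers as in [2, 5].

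The paper is organized as follows. Section 2 explains the idea on an example. Section 3 defines the control problem and a hard game. Section 4 constructs the service process. The main theorem is stated and proved in Section 5. Section 6 gives the upper bound and the consequences.

## 2 A motivating example

This section is informal. Let the arrival rate $\lambda$ be large. Suppose that a server performs about $\lambda$ very short services (a *run*), then one service of length $0.9$ (a *pause*), and so on. Take two such servers, both at the start of a run. If the arrivals are split evenly, both servers pause at about the same time, and about $0.9\lambda$ jobs pile up. If all arrivals go to one server until it pauses, the run of the other covers the pause, and almost nobody waits.

In our construction, one server, the *master*, takes most of the arrivals. About every $T$ time units it makes a pause that can be covered only if each other server contributes one run. We call this a *roll call*. Between two roll calls, at offset $\theta$, the master may make a short pause, a *probe*. Only a server whose next two pauses are about $\theta$ and $T-\theta$ can cover the probe and both roll calls. A probe therefore tests whether some server is at a specified point of its service process. Bits are stored by letting servers fall one round behind, and probes check clauses in these bits.

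## 3 Theoretical background

### 3.1 The control problem

An M/MAP/$n$ queue is given by the arrival rate $\lambda$, the number of servers $n$ and a MAP $(\boldsymbol S_0,\boldsymbol S_1)$. Matrix $\boldsymbol S_1$ contains the transition rates with a service completion, and $\boldsymbol S_0$ those without. The generator $\boldsymbol S_0+\boldsymbol S_1$ is irreducible with stationary vector $\alpha$. The service rate is $\mu=\alpha\boldsymbol S_1\boldsymbol 1$, and the load $\lambda/(n\mu)$ is less than one. Rates are rational and written in binary, $n$ is written in unary, and $N$ is the input length.

Busy servers evolve independently. An idle server keeps its phase, which is one that can follow a completion. The buffer is infinite, and service is FCFS and non-preemptive. A *policy* assigns jobs to idle servers. It may randomize and may use the whole history, including all phases. It is *work conserving* if no job waits while a server is idle.

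Let $X(t)$ be the number of jobs in the system and $Q(t)$ the number of waiting jobs. We define

$$q(\pi)=\limsup_{t\to\infty}\frac1t\,\mathrm E_\pi\int_0^tQ(s)\,ds ,$$

and let $q^*$ be the infimum over work conserving policies. For such policies the mean waiting time is $q(\pi)/\lambda$ and the mean response time is $q(\pi)/\lambda+1/\mu$. Decisions arise only when $X<n$, so the set of decision states is finite, as in [11].

### 3.2 A game against a fair coin

Let $\varphi_0,\varphi_1$ be CNF formulas in the variables $x,y\in\{0,1\}^v$. A player holds an assignment $x$. In one move a fair coin $r$ is tossed, and then the player must replace $x$ by some $y$ for which $\varphi_r(x,y)$ is true. The next lemma is a scaled-up form of known results on public-coin verifiers [2, 5].

**Lemma 1.** *Let $\mathcal L\in\mathrm{EXPTIME}$. From a word $w$ one can compute in polynomial time formulas $\varphi_0,\varphi_1$ and an integer $R$, written in binary, with the following properties.*

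*(a) If $w\in\mathcal L$, there is a nonempty set $\mathcal W$ of assignments such that, for all $x\in\mathcal W$ and $r\in\{0,1\}$, some $y\in\mathcal W$ satisfies $\varphi_r(x,y)$.*

*(b) If $w\notin\mathcal L$, then from every assignment every strategy completes $R$ moves with probability at most $1/2$.*

*Proof.* Write the computation on $w$ as a cellular automaton of radius one on a ring indexed by $\{0,1\}^\kappa$, where $\kappa$ is a large enough polynomial in $|w|$. Arrange that $w\in\mathcal L$ exactly when cell $0$ holds the symbol $1$ after $2^\kappa$ steps. Embed the alphabet in a prime field of size between $2^{3\kappa}$ and $2^{3\kappa+1}$, and write the local rule as a polynomial $\Phi$ of constant degree. The multilinear extensions $f_t$ of the configurations satisfy

$$f_{t+1}(a)=\sum_{a_1,a_2,a_3\in\{0,1\}^\kappa}e(a,a_1,a_2,a_3)\,\Phi\big(f_t(a_1),f_t(a_2),f_t(a_3)\big),$$

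where $e$ is the multilinear extension of the predicate "$(a_1,a_2,a_3)$ is the neighbourhood of $a$".

A verifier starts from the claim $f_{2^\kappa}(0)=1$. Given a claimed value of $f_{t+1}(a)$, it applies the sum-check protocol [9] to this sum. The final check needs $f_t$ at three points. The prover supplies these values by sending a polynomial of degree at most $2\kappa$, claimed to be the restriction of $f_t$ to a quadratic curve through the points. Its value at a random point is the next claim. Random elements are drawn from a fixed set of size $2^{3\kappa}$. The verifier evaluates $e$ and $f_0$ itself, by summation in polynomial space.

An honest prover keeps a true claim true. A false claim leads to rejection or to another false claim, except with probability $O(\kappa2^{-3\kappa})$, even though the prover sees every coin already tossed. The total error is at most $1/2$. The verifier uses polynomial space and always halts in fewer than $2^{\kappa'}$ steps, for a polynomial $\kappa'$.

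An assignment consists of a verifier configuration, a counter modulo $2^{\kappa'}$ and auxiliary bits. A move increments the counter and performs one verifier step, using the coin and one prover bit. Halted configurations stay fixed. When the counter wraps around, the move instead requires an accepting configuration and restores the initial one. The auxiliary bits of $y$ hold the prover bit and the gate values of a circuit for this relation, which gives CNF formulas.

For (a), take the assignments reachable with the honest prover. For (b), a restart is required within $2^{\kappa'}$ moves from any assignment, so $R=2^{\kappa'+1}$ works. □

## 4 Parameters of the service process

Fix $\varphi_0,\varphi_1,R$ from Lemma 1 and an integer $b\ge2$. Let $M$ be $5v+2$ plus the total number of clauses, and put

$$m=4v+1,\qquad n=bm,\qquad k=n-m,\qquad g=4m^2+3M,$$

$$P=2g+3M+3,\qquad T=40mP,\qquad \delta=\frac1{100m},\qquad \eta=\frac{\delta}{4mP}.$$

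### 4.1 Items

The MAP is a chain of *items*. The item $(u,d)$ is a run, followed by a pause if $d>0$.

- The run has $K$ phases. In each of them *short services* are completed at rate $\nu$, and each completion advances the phase with probability $K/(u\lambda)$.
- The pause is the service of one job. It has an Erlang distribution with $K$ phases and mean $d$.

The *size* of a visit to an item is its number of jobs divided by $\lambda$. We call $u$ its nominal size. The numbers $K,\nu,\lambda$ are fixed in Section 4.3.

### 4.2 The route of a server

Every server cycles through a *master part* and then $2v$ *lanes*. One such cycle is a *lap*. The lanes are labelled $(i,\sigma)$, with $1\le i\le v$ and $\sigma\in\{0,1\}$, and each has cells $1,\dots,2P-1$. The last cell of the last lane is the *final cell*.

There are $M$ *tests*, numbered in the order of the table below. Test $j$ has round $\rho_j=g+3j$ and key $\theta_j=T/2+10mj\le3T/4$. Each test marks some cells and is active in some of the two versions of the master part. In the table, $\rho$ is the round of the test.

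| Tests | Marked cells | Active in version |
|---|---|---|
| entry, one per lane | cell $\rho$ of that lane | 0 and 1 |
| first dummy | cell $\rho$ of every lane | none |
| choice, one per $i$ | cell $\rho-1$ of lanes $(i,0)$ and $(i,1)$ | 0 and 1 |
| clause, one per clause of $\varphi_r$, $r=0,1$ | in lane $(i,\sigma)$: cell $\rho$ if "$y_i=\sigma$" is a literal of the clause, and cell $P+\rho$ if "$x_i=\sigma$" is | $r$ |
| second dummy | cell $P+\rho$ of every lane | none |
| exit, one per lane | cell $P+\rho-1$ of that lane | 0 and 1 |

No cell is marked twice. An unmarked cell is *plain* and consists of the item $(1,T)$. A cell marked by test $j$ consists of the items $(1,\theta_j)$ and $(1,T-\theta_j)$. All these are *lane items*.

Let $\theta(\rho)=\theta_j$ if $|\rho-\rho_j|\le1$, and $\theta(\rho)=\theta_1$ for the other $\rho$. The master part consists of the following.

1. The *opening item* $(m,0)$.
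2. The *gate* $(1,0)$. An exit from the gate has three possible outcomes. With probability $\varepsilon$ the gate is *repeated*. With probability $\zeta$ the server *breaks down*: its last job stays in service for a further exponential time of mean $B$, after which the server is at the start of the gate. Otherwise a fair *coin* $r$ selects version $r$ of the remaining items.
3. The item $(1,m-1-\delta)$.
4. For each round $\rho=1,\dots,P-1$, the items $(\theta(\rho)+1,\,d_{\rho,r})$ and $(T-\theta(\rho)+1,\,m-1-\delta)$. Here $d_{\rho,r}=1-\delta$ if $\rho$ is the round of a test active in version $r$, and $d_{\rho,r}=0$ otherwise.
5. The *closing item* $(T-m+2+\delta,\,0)$.

A pass through 3–5 is a *reign*. Its pauses of mean $m-1-\delta$ are *roll calls* $1,\dots,P$, and its pauses of mean $1-\delta$ are *probes*. The resulting MAP is irreducible.

### 4.3 Rates and regular paths

The following numbers have polynomially many bits, and $t_1,t_3$ are polynomially bounded:

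$$t_1=100mP^2T,\qquad t_2=t_1+2PT(t_1+R+4),\qquad t_3=2n^3PT,\qquad t^*=t_2+t_3,$$

$$B=100nt^*,\qquad \varepsilon=B^{-3},\qquad p=\tfrac12(2B)^{-n}\varepsilon^{9t_3},$$

$$C_0=100(t^*+1)/\eta^2,\qquad C_1=B^8/p,\qquad C_2=4(3nB)^kC_1 .$$

Only after these we choose an integer $z$ and set

$$\zeta=2^{-z}\le\frac{2^{-2b-1}}{C_0C_2},\qquad \lambda=2^{b+1}C_0\zeta^{-k},\qquad \omega=\zeta^{k+1},\qquad \nu=\frac{4n\lambda^4}{\omega}. \tag{1}$$

Note that $\omega\le\zeta\le p\le\varepsilon$. We regard the sizes and pause lengths as sampled in advance, for each server, item and visit.

**Lemma 2.** *One can choose $z$ and $K\le\lambda$, polynomial in $|w|+b$, such that from every state and under every policy the following hold together with probability at least $1-\omega$.*

*(R1) In every subinterval $I$ of a given time interval of length $t^*+1$, the number of arrivals is within $\eta\lambda/8$ of $\lambda|I|$.*

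*(R2) In the first $\lambda^3$ visits of each server to each item $(u,d)$, the size is within $\eta$ of $u$ and the pause length is within $\eta$ of $d$. For a visit already in progress, only the upper bounds are required.*

*(R3) The first $\lambda^3$ short services of each server last at most one time unit in total, and no job arrives during any of them.*

*Proof.* We have $u,d\le T$. By Chernoff bounds for negative binomial and Erlang variables, a visit violates (R2) with probability at most $4\exp(-c_0K\eta^2/T^2)$, where $c_0>0$ is an absolute constant. There are at most $5nmP\lambda^3$ visits to consider. So some $K$ that is polynomial in $|w|+b$ and linear in $z$ makes the total at most $\omega/4$.

By the exponential maximal inequality, (R1) fails with probability at most $2\exp(-c_0\eta^2\lambda/(t^*+1))\le2\exp(-c_02^z)$. A polynomial $z$ makes this at most $\omega/4$ and also ensures (1) and $K\le\lambda$.

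The services in (R3) have expected total length at most $n\lambda^3/\nu$, and contain at most $n\lambda^4/\nu=\omega/4$ arrivals in expectation. Markov's inequality completes the proof. □

A lap without repetitions or breakdowns has at most $3mP$ items. Adding up their parameters, we see that under (R2) such a lap has

$$\begin{gathered}\text{total size}\le PT+3mP\le2PT,\qquad \text{master part size}\ge PT,\\ \text{time in lane pauses}\ge(m-1)(P-\tfrac12)T-1,\qquad \text{time in all pauses}\le mPT-1.\end{gathered}\tag{2}$$

Similarly, an arbitrary lap has at least $\lambda PT$ jobs and at most $mPT$ busy time in expectation. Hence $\mu\ge\lambda/m$, and the load is at most $m/n=1/b$.

## 5 Hardness of server selection

**Theorem 1.** *Let $\mathcal L\in\mathrm{EXPTIME}$. Given a word $w$ and an integer $b\ge2$, one can construct, in time polynomial in $|w|+b$, an M/MAP/$n$ queue with load at most $1/b$ such that for every initial state:*

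*(a) if $w\in\mathcal L$, then $q(\pi)\le2^{-b}$ for some work conserving policy $\pi$;*

*(b) if $w\notin\mathcal L$, then $q(\pi)\ge2^b$ for every policy $\pi$, work conserving or not.*

**Remark.** *The queue is the one of Section 4. A team of $m$ servers can keep it short only by playing the game of Lemma 1. If the game cannot be played forever, $k$ simultaneous breakdowns therefore cause congestion. If it can, $k+1$ are needed. The two costs are of order at least $\lambda\zeta^k$ and at most $\lambda\zeta^{k+1}$, and (1) separates them.*

### 5.1 Proof of part (b)

The *supply* of a server or an item during an interval is the number of jobs it starts, divided by $\lambda$. A path is *calm* on $[0,t_2]$ if the following hold:

- all jobs are started by a fixed set of $m$ servers (we ignore the others);
- none of these servers repeats the gate or breaks down;
- their items satisfy the bounds of (R2);
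- in every interval $I$,

$$\big|\text{total supply in }I-|I|\big|\le\eta. \tag{3}$$

A server that is already broken at time $0$ counts as being in the master part. Lemmas 3–5 are deterministic statements about calm paths.

The first item of cell $c$ has *position* $c$, and its second item, if any, has position $c+\frac12$. Position $2P$ of a lane is position $1$ of the next lane. A roll call is *proper* if each of the other $m-1$ servers supplies at least $1-8\delta$ during it from one lane item. That item defines the position of the server at the roll call. The roll call is *sharp* if this holds with $1-2\delta$.

Lane pauses last at least $T/4-\eta>m$, so a server uses at most one lane item during a roll call, and that item supplies at most $1+\eta$. By (3), the total supply during a roll call is at least $m-1-\delta-2\eta$. Since $m\eta\le\delta$, we obtain the following fact.

(F) *A roll call is sharp if master items supply nothing during it. It is proper if they supply at most $5\delta$.*

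**Lemma 3.** *Let roll call $\rho$ of server $A$ start at time $s\le t_2-2T$.*

*(a) Suppose that $\rho<P$, the roll call is proper, and nobody is in the final cell. Then roll call $\rho+1$ is sharp and ends before $s+T+5m$. Every position increases by $\frac12$ or $1$, and by exactly $1$ from a plain cell. If round $\rho$ has the probe of test $j$, then some server* passes the test: *it moves from position $c$ to $c+1$, where cell $c$ is marked by $j$.*

*(b) Suppose that $\rho=P$, the roll call is sharp, all positions are in plain cells, and exactly one server $A'$ is in the final cell. Then roll call $1$ of $A'$ is proper and ends before $s+T+5m$. At that roll call $A$ is in cell $1$ of the first lane, and the remaining positions have increased by $1$.*

*Proof.* Let $J=(s,s+T+5m)$. For each server other than $A$, the pause of its current item starts after $s$. To advance by more than $1$ it needs at most three pauses, of total mean at least $5T/4$, and these do not fit into $J$. So it uses at most three lane items in $J$. Together these items supply at most $3(m-1)(1+\eta)\le3m-2$. Also, no item is large enough to define a position at two roll calls.

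(a) Up to the start of its next roll call, $A$ supplies at most $T+2+2\eta$. By (3), that roll call starts by $s+T+4m$, so it ends within $J$. No other server reaches the master part in $J$. Hence the roll call is sharp by (F), and the positions change as claimed.

Suppose that the round has a probe, and write $\theta=\theta_j$. By (3), the probe starts after $s+\theta$ and ends before $s+\theta+4m$, and the supply during it exceeds $0.9$. Consider the $2(m-1)$ items that define positions at the two roll calls. Each supplies at most $9\delta$ outside its roll call, which is less than $0.18$ in total. So some other item supplies during the probe, and it lies strictly between the two position items of its server.

Let $d_1$ be the mean of the pause before this item, and $d_2$ the mean of its own pause. Then

$$d_1\le\theta+4m+\eta,\qquad d_2\le T-\theta+5m+\eta<T/2 .$$

Only the second item of a marked cell has a pause of mean below $T/2$. The key of this cell is $d_1=T-d_2$, which is within $6m$ of $\theta$. Distinct keys differ by at least $10m$, so the cell is marked by $j$.

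(b) The closing item of $A$ takes more than $T-m$ time, and the next item has a pause of mean $T$. So $A$ uses no further item in $J$. The master items of $A'$ supply at most $m+2+3\eta$ up to its first roll call. The total supply available before that roll call is therefore less than $T+3m+4$. As $m\ge5$, the roll call starts by $s+T+4m$ and ends within $J$.

By sharpness and (3), the pauses of the $m-1$ position items start no earlier than $s+1-2\delta-\eta$. They therefore end after $s'=s+T+1-3\delta$. In $(s,s')$ their servers supply at most $(m-1)(1+\eta)$, so $A$ supplies at least $T-m+2-3\delta-m\eta$. Thus at most $5\delta$ of the closing item is left at $s'$. The roll call of $A'$ starts after $s'$, so it is proper by (F). The claims on positions follow from the first paragraph. □

A reign is *orderly* if its roll calls $g,\dots,P-g$ are proper and nobody is in the final cell at roll calls $g,\dots,P-g-1$. The next lemma holds whatever the initial phases are.

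**Lemma 4.** *There is an orderly reign within $[0,t_1]$.*

*Proof.* Let $\ell$ be the number of complete laps in $[0,t_1]$, counted over all $m$ servers. At most $2m$ other laps meet this interval. By (2) and (3),

$$t_1-1\le(\ell+2m)(PT+3mP), \tag{4}$$

and in particular $\ell\ge40mP$. Let $\chi(t)$ be the number of servers in the master part. By (2),

$$\int_0^{t_1}\chi(t)\,dt\le mt_1-\ell\big((m-1)(P-\tfrac12)T-1\big).$$

The set $\{\chi\ge1\}$ is a union of at most $\ell+2m$ intervals, and it contains all the supply of master items. By (3), its measure is at least $\ell(PT-1)$. Subtracting this and using (4), we get

$$|\{\chi\ge2\}|\le5m^2PT+\ell\big(3m^2P+\tfrac12(m-1)T+2\big)\le\ell mT .$$

Call a complete lap *spoiled* if another server is in the master part at some time $t$ between the start of its roll call $g$ and the end of its roll call $P-g$. By (3), the server of this lap is then in the master part throughout $[t-gT/2,t+gT/2]$. The stay of the other server either lasts at least $PT-1$ or reaches an end of $[0,t_1]$. So the two stays overlap for at least $gT/2$.

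Each instant belongs to at most $m$ stays. Hence at most $2m^2\ell/g\le\ell/2$ laps are spoiled. In an unspoiled lap, roll calls $g,\dots,P-g$ are sharp by (F). A server in the final cell at one of them would have to cross the master part to supply at the next. So the reign of this lap is orderly. □

The *value* $y\in\{0,1\}^v$ of an orderly reign is defined as follows. If $\rho$ is the round of the choice test for $i$, then $y_i=1$ exactly when some server is at position $\rho$ of lane $(i,1)$ at roll call $\rho$.

**Lemma 5.** *Consider an orderly reign with value $y$, whose roll call $g$ starts at $s\le t_2-4PT$. The first coin $r$ tossed after this roll call comes after roll call $P$. It begins an orderly reign whose roll call $g$ starts by $s+2PT$ and whose value $y'$ satisfies $\varphi_r(y,y')$.*

*Proof.* The marked cells of a lane lie in its *young zone* $g+2,\dots,g+3M$ and its *old zone* $P+g+2,\dots,P+g+3M$. The $4v$ zones are more than $2g$ cells apart.

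By Lemma 3(a), all entry and exit tests are passed, so every zone is visited during rounds $g+3,\dots,g+3M$. No server advances more than $3M<g$ cells in these rounds, and there are only $m-1=4v$ servers in the lanes. Hence each zone is visited by exactly one server. We call it the young or the old server of the lane.

We now apply Lemma 3(a) round by round. After its exit test an old server meets only plain cells in its lane, so it is at position $P+\rho-1$ at roll call $\rho$. In particular, the final cell is first occupied at roll call $P$, and by one server only. A young server is at position $\rho$ in the round $\rho$ of its entry test, and then advances by $\frac12$ or $1$ per round. At roll call $P$ its position is therefore between $(P+g+3)/2\ge g+3M+3$ and $P$, which is in a plain cell.

Lemma 3(b) now starts the next reign. At its first roll call each lane contains one server in cell $1$ and its former young server at a position at most $P+1$. Nobody can reach the end of a lane by roll call $P-g$, so this reign is orderly by Lemma 3(a). The server from cell $1$ cannot reach the old zone. Thus the former young server is the new old server of the same lane. The time bound also follows from Lemma 3.

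Define the *lag* of a server at roll call $\rho$ as $\rho$ minus its position while it is young, and $P+\rho$ minus its position while it is old. The lag is $0$ at the entry test and never decreases.

The choice test for $i$ is passed by a server of lag $1$ in lane $(i,0)$ or $(i,1)$. If $y_i=1$, it must be the one in lane $(i,0)$. If $y_i=0$, the young server of lane $(i,1)$ has positive lag by the definition of $y$. In both cases the young server of lane $(i,1-y_i)$ has positive lag from then on, including the next reign. The same holds for $y'$ and the young servers of the next reign.

In the next reign, the test of each clause of $\varphi_r$ is passed by a server of lag $0$. This is either the old server of a lane $(i,y_i)$ or the young server of a lane $(i,y_i')$. By the marking rule, the clause contains a literal that is true at $(y,y')$. □

**The probability of a calm path.** Consecutive coins of one server are at least $T-1$ apart, so at most $t_1$ coins are tossed by time $t_1$. By Lemmas 4 and 5 and the choice of $t_2$, on a calm path the coins numbered $t_1+1,\dots,t_1+R+2$ begin consecutive orderly reigns. Their values make at least $R$ legal moves of the game.

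Each value is determined by the history before the next coin. Where it is not defined by then, set it to zero, and if the coins run out, append independent ones. Each coin is fair given the past, so the values form a randomized strategy. By Lemma 1(b), when $w\notin\mathcal L$,

$$\Pr(\text{the path is calm on }[0,t_2])\le\tfrac12. \tag{5}$$

**The cost.** Consider all $n$ servers on the interval $[-1,t^*]$, given any past. The outcomes of the gate exits after time $0$, in order of time, form an i.i.d. sequence. Condition on the first $k$ being breakdowns, which has probability $\zeta^k$. Let $\mathcal F$ be the event that

- (R1) holds on $[-1,t^*]$ and (R2) holds from time $0$;
- each of these $k$ breakdowns lasts longer than $t^*$;
- the next $nt^*$ outcomes are coins.

Its conditional probability is at least $1-\omega-nt^*/B-2\varepsilon nt^*\ge7/8$.

Suppose that $\mathcal F$ holds and $Q\le\eta\lambda/2$ throughout $[0,t^*]$. Then (R1) gives (3). By (2), a server supplies at most $2PT$ without exiting the gate, so some exit occurs in every $3nPT$ time units. The $k$th exit therefore occurs at a stopping time $\tau\le3n^2PT\le t_3$. After it only $m$ servers can start jobs, and they make fewer than $nt^*$ exits by time $t^*$. So the path is calm on $[\tau,\tau+t_2]$.

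By (5), with conditional probability at least $3/8$ the event $\mathcal F$ holds and $Q$ exceeds $\eta\lambda/2$ at some time in $[0,t^*]$. By (R1), $Q\ge\eta\lambda/4$ during the preceding $\eta/8$ time units. Hence

$$\frac1{t^*+1}\,\mathrm E\int_{-1}^{t^*}Q(t)\,dt\ \ge\ \frac38\,\zeta^k\,\frac{\eta^2\lambda}{32(t^*+1)}\ \ge\ \frac{\zeta^k\lambda}{C_0}=2^{b+1}. \tag{6}$$

Applying (6) to consecutive intervals proves part (b).

### 5.2 Proof of part (a)

Let $w\in\mathcal L$. A *home state* for $x\in\mathcal W$ has no waiting jobs and the following arrangement of servers.

- Each lane has an idle young server at the start of cell $1$.
- Each lane has an idle old server. It is at the start of cell $P+1$ in the lanes $(i,x_i)$, and of cell $P$ in the others.
- The remaining $k+1$ servers are broken or idle at the start of the gate, and not all of them are broken.

The policy moves from one home state to the next, and performs a *recovery* when this fails. We treat the recovery first.

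**Lemma 6.** *There is a work conserving rule that leads from any state to a home state without broken servers, takes at least one time unit, and has finite expected cost $\mathrm E\int Q\,dt$. If initially $X\le n+1$, this cost is at most $C_1\lambda$.*

*Proof.* Divide time into windows of length $t_3$. At the start of a window let $\xi=X/\lambda$, and let $\beta$ be the number of broken servers. If $\xi\le3t_3$, we make the attempt described below. Otherwise, and whenever an attempt cannot be continued, we use any work conserving rule until the window ends.

*Case 1: $\xi\le3t_3$.* The attempt uses any work conserving rule for one time unit, and then until some server $A$ is in the gate. Consider the event that

- all initially broken servers are repaired in the first time unit;
- each of the first $9t_3$ gate exits is a repetition if it is made by the selected server $A$, and a coin otherwise;
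- (R1)–(R3) hold.

Each desired outcome has probability at least $\varepsilon$ given the past. So this event has probability at least $(2B)^{-n}\varepsilon^{9t_3}-\omega\ge p$. We show that the attempt succeeds on it. At most $(4t_3+1)\lambda$ jobs are served in the window, and a full visit to the gate takes at least $\lambda/2$ of them. So there are at most $9t_3$ exits.

The server $A$ is found by time $1+4nPT$. Indeed, until then each server supplies at most $2PT$ after time $1$. After a further $3nPT$ time units all servers would therefore be permanently busy, and by (2) and (R3) they would reach the gate within $mPT$ more.

From then on $A$ performs only short services. By (R3), it clears the queue before the next arrival and is idle at every later arrival. We move the other servers, one at a time, to their places in a fixed home state. Arrivals go to the server being moved when it is idle, and to $A$ when it is busy. Each server needs at most one lap, which takes at most $(m+2)PT\le nPT$ time. Finally we feed $A$ until it is at the start of the gate. The total time is less than $t_3$.

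*Case 2: $\xi>3t_3$.* Let $a\lambda$ be the number of arrivals in the window. Let $\mathcal G$ be the event that (R2) and (R3) hold and no repetition or breakdown occurs in the window. Then $\Pr(\mathcal G^c)\le\omega+2\varepsilon nt_3\le B^{-2}$.

If $\beta=0$, at least $\frac32t_3\lambda$ jobs depart on $\mathcal G$. This is clear if some server becomes idle. Otherwise (2) gives at least $n\big(t_3/(mPT)-2\big)PT\lambda\ge\frac32t_3\lambda$ departures.

Hence $W=\xi+3B\beta$ increases over the window by at most

$$\Delta=a+3nB\,1_{\mathcal G^c}-\begin{cases}\frac32t_3\,1_{\mathcal G},&\beta=0,\\[2pt] 3B\,1_{\{\text{a given broken server is repaired}\}},&\beta\ge1.\end{cases}$$

The repair has probability $1-e^{-t_3/B}\ge2t_3/(3B)$. In both cases $\mathrm E\Delta\le-1$ and $\mathrm E\Delta^2\le B^4$.

*The total cost.* Let $U=W^2+B^4W+2B^7/p$ during the recovery, and $U=0$ after it. In Case 2, $U$ decreases in expectation by at least $2W\ge\xi+t_3$. In Case 1, the next value of $W$ is at most $3t_3+a+3nB$. The expected next value of $U$ is then at most $B^7+(1-p)2B^7/p$, a decrease of at least $B^7\ge\xi+t_3$.

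The expected cost of a window is at most $\lambda t_3(\xi+t_3)$. So the recovery ends almost surely, and its expected cost is at most $\lambda t_3$ times the initial value of $U$. If $X\le n+1$, this is at most $3\lambda t_3B^7/p\le C_1\lambda$. □

**Normal operation.** To *play* an item means to send all arrivals to its server until the item has no job left to start. A *step* begins in a home state for $x$. An unbroken server $A$ at the gate plays the gate. After a repetition or a breakdown the step ends. After a coin $r$, we choose $y\in\mathcal W$ with $\varphi_r(x,y)$, and $A$ plays its item $(1,m-1-\delta)$. Each round $\rho<P$ then proceeds as follows.

1. Each of the $m-1$ lane servers plays one item.
2. $A$ plays its first item of the round.
3. Every lane server that has just played the first item of a marked cell plays the second, unless it *stalls*.
4. $A$ plays its second item of the round.

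For each $i$, the young server of lane $(i,1-y_i)$ stalls in the cell of the first dummy test, and the old server of lane $(i,x_i)$ stalls in the cell of the second. There are no other stalls. A server that stalls plays the second item at the next roll call, so its lag grows by $1$.

In round $P$ each lane server plays one item, starting with the server $A'$ in the final cell. Then $A$ plays its closing item, $A'$ plays its opening item, and the step ends.

All young servers have lag $0$ at the entry tests. At the choice and clause tests, the young server of lane $(i,y_i)$ and the old server of lane $(i,x_i)$ have lag $0$, and the others have lag $1$. All old servers have lag $1$ at the exit tests. Therefore part 3 is nonempty in every round with a probe. Moreover, a cell marked by $j$ is entered only in rounds $\rho_j-1,\rho_j,\rho_j+1$, where $\theta(\rho)=\theta_j$.

Every pause of mean $d$ is followed by at most $m$ items of total nominal size at least $d+\delta$, all played before its server is needed again or the step ends:

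| Pause | Covering items |
|---|---|
| roll call | the $m-1$ lane items |
| probe | one item of part 3 |
| lane pause from part 1, if the server also plays in part 3 | the item of part 2 |
| any other lane pause from part 1 | the items of parts 2 and 4 |
| lane pause from part 3 | the item of part 4 |
| pause of $A'$ in round $P$ | $m-2$ lane items and the closing item |
| other lane pauses in round $P$ | the closing and opening items |

Under (R1) and (R2), the covering items take at least $d+\delta-(m+1)\eta>d+\eta$ time. With (R3), every arrival therefore finds its server idle. The step lasts between $1/2$ and $2PT$. It ends in a home state, for $y$ after a coin and for $x$ otherwise, unless $k+1$ servers are broken.

A step *fails* if an arrival finds its designated server busy, if it ends in less than half a time unit, or if it does not end in a home state. The policy performs a recovery at time $0$ and after each failure. It is work conserving, nobody waits outside recoveries, and $X\le n+1$ at each failure.

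**The cost.** At most $2t+1$ steps begin by time $t$. In each of them, (R1)–(R3) fail with probability at most $\omega$.

The only other cause of failure is that $k+1$ servers are broken. Call a breakdown *primary* if no other server is broken at that time. Recoveries end without broken servers. So this failure requires a primary breakdown in normal operation, followed by $k$ consecutive non-primary ones before the next recovery.

After a breakdown, the servers then broken are all repaired within a mean time of at most $nB$. At most $2nB+1$ steps begin in this time in expectation, and each has a breakdown with probability $\zeta$. Thus the probability that the next breakdown comes before the next recovery and is non-primary is at most $3nB\zeta$.

The long-run rate of failures is consequently at most

$$2\big(\omega+\zeta(3nB\zeta)^k\big)\le4(3nB)^k\zeta^{k+1}.$$

By Lemma 6 and (1),

$$q(\pi)\le C_2\zeta^{k+1}\lambda=2^{b+1}C_0C_2\zeta\le2^{-b}.$$

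This completes the proof of Theorem 1. □

## 6 The complexity of the control problem

We first show that exponential time suffices. The argument is a standard truncation with explicit bounds.

**Theorem 2.** *For every M/MAP/$n$ queue as in Section 3.1, $q^*$ is independent of the initial state and is attained by a stationary deterministic policy. It can be computed with error $2^{-j}$ in time $2^{\mathrm{poly}(N)}\mathrm{poly}(j)$.*

*Proof.* We write $\Lambda$ for computable bounds of the form $2^{\mathrm{poly}(N)}$, which may change from one use to the next. Let $\psi$ be a solution of $(\boldsymbol S_0+\boldsymbol S_1)\psi=\mu\boldsymbol 1-\boldsymbol S_1\boldsymbol 1$ with entries bounded by $\Lambda$. Let $Y$ be $X$ minus the sum of $\psi$ over the phases of the servers.

Under every work conserving policy, $Y$ has drift $\lambda-n\mu\le-1/\Lambda$ when $X\ge n$. Its jumps and jump rates are at most $\Lambda$. So for a suitable $\vartheta\ge1/\Lambda$, the drift of $e^{\vartheta Y}$ is at most $\Lambda-e^{\vartheta Y}/\Lambda$. The long-run mean of $e^{\vartheta X}$ is therefore at most $\Lambda$.

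Truncate the queue by rejecting arrivals at a level $L>n$. From a state with $X<n$, all jobs leave before the next arrival with probability at least $1/\Lambda$. Together with the drift of $Y$, this shows that the truncated queue empties in mean time at most $\Lambda L$ under every policy. From an empty state, any other empty state is reached with probability at least $1/\Lambda$ by feeding single jobs along shortest paths of the MAP. By repeating this, it is reached in mean time at most $\Lambda L$.

The truncated MDP is thus weakly communicating. Its optimality equation has a solution with constant gain $q_L$ and bias $H$, and $q_L$ can be computed by linear programming [14]. The two hitting time bounds show that the span of $H$ is at most $\Lambda L^2$.

Extend $H$ to higher levels by its values at level $L$. It then satisfies the optimality equation of the original queue exactly below level $L$, and up to an error $X+\Lambda L^2$ elsewhere. The long-run mean of this error is at most $\Lambda L^2e^{-\vartheta L/2}$. By Dynkin's formula, up to this error every policy costs at least $q_L$, and the minimizing stationary policy costs at most $q_L$.

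Taking $L=\Lambda j$ gives the algorithm. There are finitely many stationary deterministic policies, so one of them is minimizing for infinitely many $L$, and it is optimal from every state. □

**Corollary 1.** *There is a constant $\gamma>0$ such that the following hold, even if the load is restricted to be below any fixed positive number.*

*(a) Distinguishing $q^*\le1$ from $q^*\ge2$ is EXPTIME-complete.*

*(b) No deterministic algorithm with running time $2^{N^\gamma}$ approximates the minimal mean waiting time, or the minimal mean response time, within a factor $2^{N^\gamma}$.*

*(c) Suppose that every instance has a stationary work conserving policy, computed by a Boolean circuit of size polynomial in $N$, whose mean response time is within a factor $2^{N^\gamma}$ of the minimum. Then PSPACE = EXPTIME.*

**Remark.** *Part (c) covers every priority order on the phases, and hence every index rule, however expensive the indices are to compute.*

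*Proof.* Part (a) follows from Theorems 1 and 2.

By the time hierarchy theorem, there is an EXPTIME-complete language $\mathcal L$ that is not decidable in time $O(2^{|w|})$. Apply Theorem 1 with $b=|w|$, and choose $\gamma$ so that $N^\gamma\le\sqrt{|w|}$ for long words. The mean response time multiplied by $\lambda$ lies between $q$ and $q+m$. For both performance measures, the two cases are therefore separated by a factor at least $2^{|w|}/(m+1)$. An algorithm as in (b) would decide $\mathcal L$ in time $2^{O(\sqrt{|w|})}$, which is impossible.

For (c), let $w\in\mathcal L$ be long. Then some circuit policy has $q<2^b$. So from some state its expected average of $Q$ over $t^*+1$ time units is below $2^b$. This state has at most exponentially many jobs, because all departure rates are at most exponential. If $w\notin\mathcal L$, then by (6) the same average is at least $2^{b+1}$ for every state and policy.

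For a given circuit and state, this average can be approximated within $1$ in polynomial space, by uniformization and recursive squaring of a matrix of exponential order. Trying all circuits and all such states decides $\mathcal L$ in polynomial space. □

## 7 Conclusions

We proved that the best choice among identical idle MAP servers in one Poisson queue is EXPTIME-hard to approximate, even at low load. The compression of [11] removes the infinite queue exactly. In the worst case, no polynomial time procedure can go further and produce a finite MDP with even roughly the same optimal cost, because that MDP could be solved by linear programming.

The construction uses MAPs of growing order and rates of exponentially different magnitudes. It does not settle the complexity when the rates are polynomially bounded, or when the service times are independent and phase-type distributed.
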